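\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb,enumerate,cite}

\def\vs{\mathbf{s}}
\def\vv{\mathbf{v}}
\def\cD{\mathcal{D}}
\def\cG{\mathcal{G}}
\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}
\def\cR{\mathcal{R}}
\newcommand{\loc}{\mathit{loc}}
\newcommand{\en}{\mathit{en}}
\newcommand{\act}{\mathit{act}}
\newcommand{\proj}{\mathit{proj}}

\begin{document}
\title{Exact Partial Order Verification of\\ Distributed Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  Distributed Markov chains (DMCs) are networks of probabilistic
  agents in which each local state fixes the next synchronization.
  They were proposed as a setting in which partial order methods can
  be applied to probabilistic systems. We prove worst-case guarantees
  for the two main such methods, unfoldings and ample sets, on DMCs
  with $n$ agents whose actions involve at most a constant number $d$
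  of agents.

  \hspace*{5mm} Tag each local state with the participants of the
  action that produced it, and let $U$ be the size of a smallest
  complete prefix of the unfolding of the tagged DMC. We show that the
  probability of a boolean combination of $k$ local $\omega$-regular
  properties, given by deterministic automata of fixed size, can be
  computed exactly in time $U^{O(k+\log n)}$, up to a factor polynomial
  in the input. Cycles, deadlocks and starvation are all allowed.
  Tagging can enlarge the prefix exponentially, but without it the
  problem is \#P-hard already for prefixes of quadratic size.

  \hspace*{5mm} The proof reads runs backwards, using a scheduling rule
  that leaves at most $\kappa=1+\lfloor(d-1)\log_d n\rfloor$ actions
  pending. Used forwards, on an almost surely terminating DMC that
  starts with at most $d$ enabled actions, the same rule gives an ample
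  set reduction with at most $B^\kappa$ states. Here $B$ counts the
  reachable states that enable at most one action. When $n$ is a power
  of $d$, this exponent is optimal among all Markov chains that
  generate the runs of the DMC.
\end{abstract}

\section{Introduction}

We study here the exact verification of distributed Markov chains
(DMCs), a model due to Jha, Mukund, Saha and Thiagarajan~\cite{dmc}. A
DMC consists of $n$ finite-state agents that synchronize on shared
actions and then move at random. The local state of an agent determines
the action in which it takes part next. Enabled actions therefore never
compete, and the network has a single probability measure on its
partially ordered runs. Throughout, we assume that an action involves at
most $d$ agents, for a constant $d\geq 2$.

The purpose of the model is to let verification profit from concurrency.
In~\cite{dmc} this is done for statistical model checking, which gives
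approximate answers about bounded properties. Finite prefixes of
unfoldings and ample sets are proposed there as the next methods to try.
Each raises a difficulty. A complete prefix keeps a representative
execution for each global state and may discard the others, whereas a
probability is a sum over all executions, each counted once. For ample
sets the difficulty is size: any enabled action may be selected, but a
poor selection gains nothing.

Our main result concerns unfoldings. We let each agent remember the
participants of its last action, and call this its \emph{tag}. Tags do
not affect the runs. Let $U$ be the size of a smallest complete prefix
of the tagged DMC. Such a prefix can represent exponentially many global
states, the evident bound being $U^n$. We show that, for any $k$ agents,
a Markov chain that exactly reproduces their joint behaviour can be built
in time $U^{O(k+\log n)}$, up to a factor polynomial in the size of the
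DMC (Theorem~\ref{thm:unfolding}). No termination or liveness assumption
is needed. Thus unbounded local properties of a fixed number of agents
can be checked exactly in time quasi-polynomial in the size of the DMC
and its tagged prefix.

The key step is a scheduling rule. An agent whose next action lacks a
participant points to that participant. The agents whose pointers lead
to an enabled action form its \emph{basin}. Suppose that at most $d$
actions are enabled at the start and that we always execute an action
with a smallest basin. Then no more than
\[
  \kappa \;=\; 1+\lfloor (d-1)\log_d n\rfloor
\]
actions are ever enabled together. Tags make communication deterministic
in reverse time as well, so the rule can also be used to take an
execution apart from its end. This selects one interleaving of each
relevant execution, and every state along it is described by
$O(k+\log n)$ events of the prefix.

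In forward time the rule selects ample sets. Consider a DMC that
terminates almost surely and starts with at most $d$ enabled actions.
Let $B$ be the number of its reachable states that enable at most one
action. Then the reduced Markov chain has at most $B^\kappa$ states
(Theorem~\ref{thm:ample}). The theorem also has a version for reactive
networks that come to rest when one agent is held back.

We complement these bounds in three ways. For $n$ a power of $d$, no
Markov chain generating the runs can improve the exponent $\kappa$ in
general, and the exponent $\log n$ for unfoldings is optimal up to a
constant in the same sense. Without tags, a single local reachability
probability is \#P-hard to compute, even when the complete prefix has
size $O(n^2)$. With tags, it is again \#P-hard once one local state may
choose among its synchronizations.

In short, deterministic communication reduces the degree of concurrency
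that an exact analysis of local properties has to consider from linear to
logarithmic. The parameters $U$ and $B$ can themselves be exponential.
We leave open whether time polynomial in $U$ can be achieved by an
algorithm that does not generate runs.

\medskip\noindent\textbf{Related work}~~The theory of DMCs, including a
Petri net and event structure semantics, is developed further
in~\cite{ty}. Complete prefixes are due to McMillan~\cite{mcmillan}. Our
use of least representatives follows the total adequate orders of
Esparza, R\"omer and Vogler~\cite{erv,er}. Heljanko~\cite{heljanko}
showed that model checking safe nets is PSPACE-complete in the size of an
ordinary complete prefix. Closest to our main result, Esparza, Jezequel
and Schwoon~\cite{ejs} use unfoldings to summarize the behaviour of one
component, with minimum costs. They too find the usual cut-off criterion
insufficient. A minimum can be witnessed by one execution, and we know of
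no earlier bound of our kind for sums over executions.

Ample sets for Markov decision processes were introduced
in~\cite{bgc,dn}, with conditions that ensure correctness. For general
concurrent systems, a reduction polynomially close to the optimal one
cannot be computed efficiently unless P${}={}$NP~\cite{hlw}. Our
guarantee is relative to $B$, not to the optimal reduction.

Polynomial algorithms are known for sound free-choice workflow nets and
sound deterministic negotiations~\cite{ehs,emw}. In such a negotiation,
each action is the only enabled one in just one reachable
state~\cite{emw}. The blocking markings of~\cite{ghm} express the same
phenomenon. Our parameter $B$ counts these states when agents carry data
and uniqueness fails. The basin rule is related to the evaluation of a
known tree with few registers~\cite{su}. For randomly generated trees,
online schedulers do much worse than offline ones~\cite{bekl}. In a DMC
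the waiting agents supply the information that an online scheduler needs.
Our lower bounds use the pebbling argument of~\cite{ph} and the classical
relation between heaps of dimers and matchings~\cite{viennot}.

\section{The model}
\label{sec:model}

Let $[n]=\{1,\ldots,n\}$ be the set of agents, with $n\geq2$. Agent $i$
has a finite set $S_i$ of local states, and these sets are disjoint. For
$X\subseteq[n]$, an \emph{$X$-state} is an element of
$\prod_{i\in X}S_i$. An $[n]$-state is called simply a \emph{state}.

\begin{definition}
  A \emph{DMC} $\cD$ consists of the sets $S_i$, an initial state
  $\vs^{in}$ and a finite set of actions. Each action $a$ has a nonempty
  \emph{location} $\loc(a)\subseteq[n]$, a set $\en_a$ of
  $\loc(a)$-states and, for each $\vv\in\en_a$, a probability
  distribution $\pi^a(\vv)$ on $\loc(a)$-states. For each local state
  $s$ there is at most one action $a$ such that $s$ appears in a member
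  of $\en_a$. This action is denoted $\act(s)$.
\end{definition}

In~\cite{dmc}, $\act(s)$ is always defined. We also allow an agent to
halt. An action $a$ is \emph{enabled} at a state whose restriction to
$\loc(a)$ lies in $\en_a$. Distinct enabled actions have disjoint
locations, and an action stays enabled until it is executed. We assume
$|\loc(a)|\leq d$, and constants in $O(\cdot)$ may depend on $d$. In
complexity bounds, probabilities are rational and $|\cD|$ is the length
of an explicit description of $\cD$.

Our running example is the \emph{rendezvous network} $\cR(G,x)$, where
$G$ is a graph on $[n]$ and $0<x\leq 1/n$. All agents start idle. An idle
agent $i$ performs an internal action. With probability $x$ for each
neighbour $j$ it starts waiting for $j$, and with the remaining
probability $1-x\deg(i)$ it halts. Two neighbours that wait for each
other synchronize and become idle again.

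\subsubsection*{Events and traces}

An \emph{event} is a triple $e=(\vv,a,\vv')$ with $\vv\in\en_a$ and
$p_e=\pi^a(\vv)(\vv')>0$. It \emph{involves} the agents of
$\loc(e)=\loc(a)$ and changes their joint state from $\vv$ to $\vv'$. For
a sequence of events, $\proj_i$ denotes the subsequence that involves
agent $i$. A \emph{trace} is a class of sequences with the same
projections~\cite{traces}.

We also regard a trace as a partial order on its \emph{occurrences} of
events, generated by the order in which each agent takes part in them.
Its prefixes, written $\sqsubseteq$, are the downward closed subsets. The
\emph{past} of an occurrence is the least prefix containing it. A finite
trace is \emph{prime} if it has exactly one maximal occurrence. Prefixes
of a common trace have a \emph{join}, which takes the longest projection
for each agent.

If a finite trace $t$ is executable from $\vs$, then $\vs\cdot t$ denotes
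the state it reaches. Its \emph{weight} $p(t)$ is the product of the
$p_e$ over its occurrences. A \emph{configuration} is a finite trace
executable from $\vs^{in}$.

Order event sequences first by length and then lexicographically. For
distinct finite traces, put $t\prec t'$ if $\proj_i(t)$ precedes
$\proj_i(t')$ for the least $i$ at which the projections differ. This is
a well-order. Proper prefixes of a trace are smaller than it, and
\begin{equation}
  \label{eq:order}
  t\prec t' \quad\text{implies}\quad u\,t\,v\prec u\,t'\,v .
\end{equation}

\subsubsection*{The run}

We use the following description of the probability measure
of~\cite{dmc}. For every action $a$, every $j\geq1$ and every
$\vv\in\en_a$, draw $\omega(a,j,\vv)$ independently according to
$\pi^a(\vv)$. Call a finite trace executable from $\vs$ \emph{consistent}
if, for all $a$ and $j$, its $j$-th occurrence of $a$, if there is one,
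has the form $(\vv,a,\omega(a,j,\vv))$. Two different events that extend
a trace consistently have different actions. Hence they have disjoint
locations, and either can follow the other. By this diamond property, any
two consistent traces have a consistent common extension. They are
therefore the finite prefixes of one finite or infinite trace $\xi$, the
\emph{run} from $\vs$. We write $P_{\vs}$ for its law, and take
$\vs=\vs^{in}$ by default. Two facts will be needed.

\begin{enumerate}[(R1)]
\item If $t$ is executable from $\vs$, then
  $P_{\vs}(t\sqsubseteq\xi)=p(t)$. Given $t\sqsubseteq\xi$, the remainder
  of $\xi$ has law $P_{\vs\cdot t}$.
\item A scheduler that repeatedly picks an enabled action, reading the
  outcome from $\omega$, executes a prefix of $\xi$. It executes all of
  $\xi$ unless some action is eventually always enabled and never picked.
\end{enumerate}

The first holds because each entry of $\omega$ is read at most once. For
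the second, consider a minimal occurrence of $\xi$ that is not executed.
Once its finitely many predecessors have been executed, its action is
enabled forever.

A \emph{generator} is a finite Markov chain with an initial state in
which each transition is silent or labelled by an event. Parallel
transitions are allowed. It \emph{generates} a random trace if the trace
of its output has the same law. For a set $O$ of agents, called
\emph{observers}, let $\xi_O$ be the least prefix of $\xi$ that contains
all occurrences involving an observer. Since
$\proj_i(\xi_O)=\proj_i(\xi)$ for $i\in O$, a generator of $\xi_O$
reduces questions about the observers to ordinary Markov chain analysis.

\section{The basin rule}
\label{sec:basin}

We shall use the rule in both directions of time, so we formulate it
abstractly. In a \emph{pattern}, each agent makes at most one
\emph{request}. A request $r$ has a location $\loc(r)$ of at most $d$
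agents, and only these agents can make it. It is \emph{ready} if all of
them do. Distinct ready requests thus have disjoint locations. The pattern
also declares each ready request to be \emph{active} or \emph{inactive}.

If agent $i$ makes a request $r$ that is not ready, then $i$ \emph{points}
to the least agent of $\loc(r)$ that does not make $r$. The \emph{basin}
of an active request $r$ is the set of agents from which zero or more
pointers lead into $\loc(r)$. Basins are nonempty and pairwise disjoint.
They need not cover $[n]$, since pointers can also lead to a cycle, to an
inactive request or to an agent without a request.

A \emph{move} at an active request $r$ changes the requests of the agents
in $\loc(r)$ arbitrarily. All other agents keep their requests, and every
other request that was ready keeps its status. The move is \emph{light}
if no active request has a smaller basin than $r$. Whenever we speak of
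\emph{the} lightest request, ties are broken by a fixed order.

\begin{lemma}
  \label{lem:basin}
  Starting from a pattern with at most $d$ active requests, any sequence
  of light moves leads to a pattern with at most
  $\kappa=1+\lfloor(d-1)\log_d n\rfloor$ active requests.
\end{lemma}

\begin{proof}
  Consider a move at $r$ and an agent $i$ outside the basin of $r$. Then
  $i$ keeps its request, and if this request was ready it remains ready.
  Suppose instead that $i$ pointed to $j$. Then $j$ is also outside the
  basin of $r$ and keeps its request. The smaller agents in the location
  requested by $i$ make the same request as $i$, so they are not in
  $\loc(r)$. Hence $i$ still points to $j$. It follows that only agents
  in the basin of $r$ can enter or leave a basin.

  After the move, the active requests are the old ones other than $r$,
  together with a set $N$ of new ones, possibly including $r$ again. The
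  location of each new request meets $\loc(r)$, so $|N|\leq d$. The
  basins of the new requests lie within the old basin of $r$.

  We claim that the active requests can always be partitioned into
  nonempty \emph{levels} $L_1,\ldots,L_m$ such that
  \begin{enumerate}[(a)]
  \item $|L_m|\leq d$, and $|L_j|\leq d-1$ for $j<m$;
  \item each basin in $L_j$ is at least as large as the union of the
    basins in $L_{j+1},\ldots,L_m$.
  \end{enumerate}
  Initially one level suffices. Consider a light move at $r\in L_j$. If
  $j<m$, then (b) and lightness imply that the later levels consist of a
  single request, whose basin has the same size as that of $r$. We
  exchange the two. So we may assume $r\in L_m$.

  After the move, replace $L_m$ by the two levels $L_m\setminus\{r\}$ and
  $N$, in this order, and delete empty levels. Then (a) holds. The basins
  of the surviving requests have not shrunk. Condition (b) holds for
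  $L_m\setminus\{r\}$ because the move was light. It holds for each
  earlier level because the union of the basins in the levels after it
  has gained no agent. This proves the claim.

  Let $T_j$ be the total size of the basins in $L_j,\ldots,L_m$. Then
  $T_m\geq|L_m|$, and $T_j\geq(1+|L_j|)\,T_{j+1}$ for $j<m$. By
  convexity, $1+y\geq d^{\,y/(d-1)}$ for $0\leq y\leq d-1$. If there are
  $K\geq1$ active requests, we obtain
  $n\geq T_1\geq d^{\,(K-1)/(d-1)}$, that is, $K\leq\kappa$. \qed
\end{proof}

\section{The ample set reduction}
\label{sec:ample}

We first apply the rule in forward time. Designate either one agent or
none. The actions of the designated agent are \emph{deferred}. All other
actions, and their events, are \emph{free}. At most one deferred action is
enabled at any state.

\begin{definition}
  A state is \emph{quiet} if it enables no free action, and
  \emph{sequential} if it enables at most one. We write $B$ for the
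  number of reachable sequential states. The DMC \emph{settles} if, from
  every reachable state, some trace of free events leads to a quiet state.
\end{definition}

If no agent is designated, every almost surely terminating DMC settles.
Designating an agent covers networks that run forever, but come to rest
while that agent is held back. In both cases a state with few enabled
actions can be recovered from a few sequential states.

\begin{lemma}
  \label{lem:count}
  If $\cD$ settles and $K\geq1$, then at most $B^K$ reachable states
  enable $K$ or fewer free actions.
\end{lemma}

\begin{proof}
  For a reachable state $\vs$, let $t(\vs)$ be the $\prec$-least trace of
  free events from $\vs$ to a quiet state. A free action enabled at $\vs$
  must occur in every such trace, and its participants can do nothing
  else before it. Hence the free actions enabled at $\vs$ correspond
  bijectively to the minimal occurrences of $t(\vs)$.

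  Suppose $\vs$ is not quiet. For each minimal occurrence $y$, write
  $t(\vs)=u_y\,t_y$, where $t_y$ consists of $y$ and the occurrences above
  it. Put $\vs_y=\vs\cdot u_y$. By \eqref{eq:order}, $t(\vs_y)=t_y$. Thus
  $\vs_y$ enables exactly one free action.

  The set of states $\vs_y$ determines the traces $t_y$ and their common
  final state. Each $\proj_i(t_y)$ is a suffix of $\proj_i(t(\vs))$, and
  every occurrence lies in some $t_y$. So $\proj_i(t(\vs))$ is the longest
  of these suffixes. Finally, $t(\vs)$ and its final state determine
  $\vs$, because an event records the local states from which it starts.

  If $B_0$ reachable states are quiet, the number to be bounded is
  therefore at most $B_0+(B-B_0)^K\leq B^K$. \qed
\end{proof}

A state $\vs$ defines a pattern in which agent $i$ requests
$\act(\vs_i)$ and the active requests are the enabled free actions.
Executing such an action is a move. Consider the scheduler that picks the
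lightest enabled free action and, at a quiet state, picks the enabled
deferred action if there is one. Let $\cM$ be the resulting Markov chain
on the states reachable under this scheduler. Its transitions are labelled
by events, with a silent loop wherever nothing is enabled.

\begin{theorem}
  \label{thm:ample}
  Let $\cD$ be a DMC whose actions involve at most $d$ agents. Suppose
  that $\cD$ settles and that $\vs^{in}$ enables at most $d$ free actions.
  Then $\cM$ generates the run of $\cD$ and has at most $B^\kappa$ states.
\end{theorem}

\begin{proof}
  A deferred action is executed only at a quiet state, so at most $d$ free
  actions are enabled just after it. Before the first deferred action, and
  after each one until the next, all moves are light. By
  Lemma~\ref{lem:basin}, every state of $\cM$ enables at most $\kappa$
  free actions. Lemma~\ref{lem:count} gives the bound.

  At a state that is not quiet, take a shortest trace of free events to a
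  quiet state. The action picked by the scheduler has a minimal occurrence
  in this trace. So with positive probability the distance to a quiet
  state decreases. As $\cM$ is finite, it is almost surely in a quiet
  state infinitely often. At these times no free action is enabled, and an
  enabled deferred action is picked. By (R2), the whole run is executed.
  \qed
\end{proof}

The scheduler is memoryless and needs no knowledge of $B$. It only follows
the $n$ pointers of the current state. The chain $\cM$ preserves the
probability of every measurable property of the trace, whether local or
global.

\section{The tagged unfolding}
\label{sec:tags}

From now on we assume neither that $\cD$ settles nor that few actions are
enabled initially. The events of the unfolding of $\cD$ can be identified
with its prime configurations. A \emph{complete prefix} is a set of prime
configurations, closed under taking prime prefixes, such that every
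reachable state is reached by a join of its members. We do not count
cut-off events, whose number is polynomial in $|\cD|$ and the number of
members. A \emph{view} is a state reached by a prime configuration.

\begin{definition}
  After a configuration $t$, the \emph{tag} of agent $i$ is the location
  of the last event of $\proj_i(t)$, or $\emptyset$ if there is none. A
  \emph{tagged state} gives the local state and the tag of every agent. A
  \emph{tagged view} is a tagged state reached by a prime configuration.
  We let $U$ be one more than the number of tagged views.
\end{definition}

An event $e$ acts on tagged states by also setting the tags of its
participants to $\loc(e)$. So tagged states are the states of a DMC with
the same runs, the \emph{tagged DMC}. In this section and the next, $\vs$
ranges over reachable tagged states.

A nonempty set $X$ is a \emph{top} of $\vs$ if every agent in $X$ has tag
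$X$. Let $t$ be any configuration reaching $\vs$. Then \emph{the tops of
$\vs$ are exactly the locations of the maximal occurrences of $t$}.
Indeed, if $X$ is a top, the last occurrence of each agent of $X$ involves
all of $X$. These occurrences therefore coincide, and this common
occurrence is maximal. The converse is immediate.

\begin{lemma}
  \label{lem:prefix}
  \begin{enumerate}[(i)]
  \item A smallest complete prefix of the tagged DMC has $U-1$ members.
    One can be computed in time polynomial in $|\cD|$ and $U$.
  \item At most $U^K$ reachable tagged states have $K$ or fewer tops. They
    can be listed in time $|\cD|^{O(1)}U^{K+O(1)}$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Let $c(\vs)$ be the $\prec$-least configuration reaching $\vs$, and let
  $\cP$ consist of the $c(\vs)$ for which $\vs$ is a tagged view. Such a
  state has one top, so the members of $\cP$ are prime. By
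  \eqref{eq:order}, every prefix of a least configuration is the least
  configuration reaching its own tagged state. Hence all prime prefixes of
  any $c(\vs)$ lie in $\cP$. Moreover, $c(\vs)$ is the join of the pasts
  of its maximal occurrences, one for each top of $\vs$. This shows that
  $\cP$ is complete and gives the bound in (ii). A join that reaches a
  tagged view is prime, and so equals one of the joined configurations.
  Thus no complete prefix is smaller.

  We compute $\cP$ as in~\cite{erv}. A \emph{candidate} is a prime
  configuration $u\,e$, where $u$ is a join of at most $d$ stored
  configurations. Repeatedly store the least candidate whose tagged state
  is new. Suppose the stored configurations form an initial segment of
  $\cP$, and let $c$ be the next member. Removing its maximal occurrence
  leaves a join of at most $d$ smaller members of $\cP$, so $c$ is a
  candidate. Any candidate with a new tagged state $\vs$ is at least
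  $c(\vs)$, which is at least $c$. So $c$ is stored next.

  A member of $\cP$ has fewer than $U$ occurrences, since their pasts are
  distinct members of $\cP$. To form a join, take the longest projections
  and check, by executing them greedily, that they describe a
  configuration. This gives both time bounds. \qed
\end{proof}

The cost of tagging depends on the architecture. Suppose every action is
internal or involves two neighbours on a ring. In a prime configuration,
an agent that has moved and is outside the top is tagged with an edge to a
neighbour that moved later. Following these edges leads to the top. The
tags are therefore determined by the top and the lengths of two arcs. So
on a ring, a DMC with $V\geq1$ views has $U=O(n^3V)$.

In our running example, a view has at most one agent that is not idle,
since the last occurrence of such an agent is internal and hence maximal.
There are thus at most $n^2+1$ views, and $U$ is polynomial when $G$ is a
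ring. For $n\geq3$ this network has at least $2^n$ reachable deadlocks, as
each agent may halt or wait for its clockwise neighbour. Every reduction
of its state space that preserves deadlocks is exponential.

\subsubsection*{One interleaving for each prime trace}

Fix a set $O$ of $k\geq1$ observers. Call $\vs$ \emph{anchored} if each of
its tops contains an observer. An anchored state has at most $k$ tops. The
initial state has none and is anchored.

We define a graph $\cG$. Its nodes are the pairs $(\vs,F)$, where $\vs$
has at most $k+\kappa$ tops and $F\subseteq O$. The set $F$ will record
which observers have moved. A top $X$ of $\vs$ is \emph{active} in
$(\vs,F)$ if $X\cap O\subseteq F$. Letting each agent with a nonempty tag
request that tag, we obtain a pattern whose ready requests are the tops.
There is an edge
\[
  (\vs',F')\xrightarrow{\;e\;}(\vs,F)
\]
if $\vs=\vs'\cdot e$, $F=F'\cup(\loc(e)\cap O)$ and $\loc(e)$ is the
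lightest active top of $(\vs,F)$. Note that lightness is tested at the
\emph{target} of the edge. By Lemma~\ref{lem:prefix}, $\cG$ has at most
$2^kU^{k+\kappa}$ nodes.

\begin{lemma}
  \label{lem:paths}
  Let $\vs$ be anchored. Taking the trace of the labels is a bijection
  from the paths of $\cG$ that start at $(\vs,\emptyset)$ and end at a
  node with exactly one active top, to the prime traces executable from
  $\vs$.
\end{lemma}

\begin{proof}
  For a trace $t$ executable from $\vs$, let $\langle t\rangle$ be the
  pair $(\vs\cdot t,F)$, where $F$ is the set of observers involved in
  $t$. Take a configuration $c$ reaching $\vs$. The maximal occurrences of
  $c\,t$ are those of $t$, together with those of $c$ that share no agent
  with $t$. The former give active tops of $\langle t\rangle$. Each of the
  latter involves an observer, which is not in $F$, and so gives an
  inactive top. Hence the active tops of $\langle t\rangle$ correspond to
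  the maximal occurrences of $t$, and there are at most $k$ inactive tops.

  A path from $(\vs,\emptyset)$ with trace $t$ ends at $\langle t\rangle$.
  This node has exactly one active top if and only if $t$ is prime. The
  last label of the path must be the maximal occurrence of $t$ whose
  location is the lightest active top of $\langle t\rangle$. By induction
  on the length, each trace belongs to at most one path.

  Now let $t$ be prime. Repeatedly remove the maximal occurrence given by
  the lightest active top, until nothing is left. A removal changes tags
  and membership in $F$ only within that top, so it is a light move. We
  start with one active top. By Lemma~\ref{lem:basin} there are never more
  than $\kappa$ active tops, and hence never more than $k+\kappa$ tops.
  All pairs encountered are thus nodes of $\cG$. In reverse order they
  form a path with trace $t$. \qed
\end{proof}

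\section{Model checking from the unfolding}
\label{sec:mc}

The graph $\cG$ is not a Markov chain, since its choice of interleaving
depends on the future. We turn it into one by revealing the run one
observer move at a time, and by accounting for observers that never move
again.

A \emph{step for $i$} is a prime trace whose maximal occurrence is its
only occurrence involving $i$. If $i$ moves in a run, exactly one step for
$i$ is a prefix of that run, namely the past of the first occurrence
involving $i$. Otherwise none is. A step for an observer leads from an
anchored state to an anchored state.

Let $\vs,\vs'$ be anchored, $Z\subseteq O$ and $i\in O\setminus Z$. Write
$W_{i,Z}(\vs,\vs')$ for the total weight of the steps for $i$ that lead
from $\vs$ to $\vs'$ and involve no agent of $Z$. Write $h_Z(\vs)$ for the
probability that no agent of $Z$ moves in the run from $\vs$. By (R1),
$W_{i,Z}(\vs,\vs')\leq1$ and
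\begin{equation}
  \label{eq:h}
  h_\emptyset(\vs)=1,\qquad
  h_Z(\vs)=h_{Z\cup\{i\}}(\vs)+\sum_{\vs'}W_{i,Z}(\vs,\vs')\,h_Z(\vs').
\end{equation}

Equation~\eqref{eq:h} gives the probability of being blocked forever by
subtraction. This is why the exponentially many deadlocks of the running
example need not be visited.

\begin{theorem}
  \label{thm:unfolding}
  Let $\cD$ be a DMC with $n$ agents whose actions involve at most $d$
  agents, for a constant $d$, and let $O$ be a set of $k\geq1$ agents. A
  generator of $\xi_O$, with exact rational probabilities, can be
  constructed in time $|\cD|^{O(1)}\,U^{O(k+\log n)}$.
\end{theorem}

\begin{proof}
  If $U=1$ the run is empty, so assume $U\geq2$. By
  Lemma~\ref{lem:prefix} we can build $\cG$ within the time bound.

  \smallskip\noindent\emph{Computing $W$ and $h$.} Fix $i,Z,\vs,\vs'$.
  Delete from $\cG$ the edges whose label involves an agent of $Z$.
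  Redirect each remaining edge whose label involves $i$ to a new final
  node, provided its target has tagged state $\vs'$ and exactly one active
  top. Delete the other edges involving $i$. By Lemma~\ref{lem:paths}, the
  paths from $(\vs,\emptyset)$ to the final node correspond bijectively to
  the steps counted by $W=W_{i,Z}(\vs,\vs')$. If there is no such path,
  then $W=0$. Otherwise keep only the nodes on these paths.

  Give an edge labelled $e$ the weight $p_e$, and let $M$ be the weight
  matrix. Since $W\leq1$ and every node lies on one of these paths,
  $\sum_j M^j$ converges. Hence $I-M$ is invertible. Solving a linear
  system gives, for each node $y$, the total weight $g(y)>0$ of the paths
  from $y$ to the final node. In particular it gives $W$. The values $h_Z$
  then follow from \eqref{eq:h}, by induction on $|Z|$.

  Assign to each edge $y\xrightarrow{e}y'$ the probability
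  $p_e\,g(y')/g(y)$. We call the resulting Markov chain a \emph{bridge}.
  The factors $g$ telescope, so from $(\vs,\emptyset)$ the bridge outputs
  each step $t$ counted by $W$ with probability $p(t)/W$. These
  probabilities sum to one, so the bridge ends almost surely.

  \smallskip\noindent\emph{The generator.} Its control states are triples
  $(\vs,Z,i)$ with $\vs$ anchored, $h_Z(\vs)>0$ and $i\in O\setminus Z$. It
  starts with the initial tagged state, $Z=\emptyset$ and the least
  observer. At $(\vs,Z,i)$ it does one of the following.
  \begin{itemize}
  \item With probability $h_{Z\cup\{i\}}(\vs)/h_Z(\vs)$, it silently adds
    $i$ to $Z$.
  \item With probability $W_{i,Z}(\vs,\vs')\,h_Z(\vs')/h_Z(\vs)$, it runs
    the corresponding bridge and replaces $\vs$ by $\vs'$.
  \end{itemize}
  By \eqref{eq:h} these probabilities sum to one. The generator then passes
  to the next observer outside $Z$ in cyclic order. If $Z=O$, it loops
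  silently.

  \smallskip\noindent\emph{Correctness.} Reveal the run $\xi$ by polling
  the observers in the same order. If the polled observer $i$ does not move
  in the unrevealed remainder, add it to $Z$. Otherwise reveal the step for
  $i$ that is a prefix of the remainder. Consider a possible history of
  finitely many polls that has revealed $t$, reached $\vs$ and produced
  $Z$. This history occurs exactly when $t\sqsubseteq\xi$ and no agent of
  $Z$ moves in the remainder. By (R1), the next poll therefore adds $i$ to
  $Z$ with probability $h_{Z\cup\{i\}}(\vs)/h_Z(\vs)$. It reveals a given
  step $u$ for $i$ that avoids $Z$ with probability
  $p(u)\,h_Z(\vs\cdot u)/h_Z(\vs)$. These are the probabilities used by the
  generator.

  Each revealed occurrence is in the past of an occurrence involving an
  observer. Each observer is either polled infinitely often or has had all
  its occurrences revealed when it joins $Z$. So the revealed trace is
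  $\xi_O$.

  \smallskip\noindent\emph{Complexity.} There are at most $k\,2^kU^{2k}$
  bridges, each with at most $2^kU^{k+\kappa}+1$ nodes. Rational linear
  systems are solved in time polynomial in their bit size. If $\Delta$ is
  the product of the denominators of all the values $W$, then the
  denominator of $h_Z(\vs)$ divides $\Delta^{|Z|}$. As $\kappa=O(\log n)$,
  all numbers and all computations stay within the stated bound. \qed
\end{proof}

By a \emph{local property} we mean an $\omega$-regular property of one
projection $\proj_i(\xi)$, padded with blanks if it is finite. Boolean
combinations of local properties include the $BLTL^{\otimes}$ formulas
of~\cite{dmc} and their unbounded versions.

\begin{corollary}
  \label{cor:mc}
  Let $\cD$ be as in Theorem~\ref{thm:unfolding}.
  \begin{enumerate}[(i)]
  \item Let $\varphi$ be a boolean combination of $k$ local properties,
    given by deterministic parity automata with at most $m$ states. Its
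    probability can be computed exactly in time
    $(|\cD|+|\varphi|)^{O(1)}\,m^{O(k)}\,U^{O(k+\log n)}$.
  \item For each agent $i$, a generator of $\proj_i(\xi)$ with at most
    $U+1$ states can be computed in time $|\cD|^{O(1)}U^{O(\log n)}$.
    Within the same bound one can decide whether, with positive
    probability, some agent waits forever for its next action.
  \end{enumerate}
\end{corollary}

\begin{proof}
  For (i), observe the agents that $\varphi$ mentions and form the product
  of the generator with the automata. In a bottom strongly connected
  component, an observer either never moves or almost surely moves
  infinitely often. In both cases the component almost surely determines
  the verdict of each automaton. It remains to compute the probabilities of
  reaching these components~\cite{bk}.

  For (ii), take $O=\{i\}$, so that there are at most $U$ anchored states.
  Replace each bridge by parallel transitions, one for each possible last
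  event, with the probability that the bridge ends with that event. Add one
  absorbing state for $Z=O$. Agent $i$ can wait forever exactly when this
  state can be entered from a reachable state in which its next action is
  defined. \qed
\end{proof}

The dependence on $k$ is to be expected. With $n$ agents that each toss
one coin we have $U=2n+1$, and (i) with $k=n$ counts the models of a
boolean formula.

\section{Lower bounds}
\label{sec:lower}

\subsubsection*{The exponent}

Let $n=d^h$ with $h\geq1$, so that $\kappa=1+(d-1)h$. Place the agents at
the leaves of the complete $d$-ary tree of height $h$. Each node is
\emph{represented} by its leftmost leaf and has one action, which is
executed once. The action of a leaf is internal. The action of any other
node involves the representatives of its children.

In the DMC $\cD^{\downarrow}$ a node is executed before its children, and
in $\cD^{\uparrow}$ after them. An edge is \emph{pending} if exactly one
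of its ends has been executed. The end executed first draws a value for the
edge, uniformly and independently from $\{1,\ldots,m\}$. The representative
of the lower end stores this value while the edge is pending. Apart from
this, an agent remembers only how many actions it has performed.

\begin{theorem}
  \label{thm:tight}
  With no agent designated, $\cD^{\downarrow}$ satisfies the hypotheses of
  Theorem~\ref{thm:ample}, and every generator of its run has at least
  $m^\kappa\geq(B/2n)^\kappa$ states. For $\cD^{\uparrow}$ and $O=\{1\}$,
  every generator of $\xi_O$ has at least $m^\kappa\geq(U/2n)^\kappa$
  states.
\end{theorem}

\begin{proof}
  In both DMCs, the executed nodes and the values of the pending edges
  determine the state and the tags. The DMC $\cD^{\downarrow}$ terminates
  and initially enables only the root. Its sequential states are the
  initial state, the final state and the states with one pending edge. In
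  $\cD^{\uparrow}$, a prime configuration executes exactly the subtree
  below one node. The tree has at most $2n-2$ edges, so $B\leq2nm$ and
  $U\leq2nm$, respectively. In $\cD^{\uparrow}$ agent $1$ takes part in the
  root, so $\xi_O=\xi$.

  Every interleaving has a moment with at least $\kappa$ pending edges. In
  $\cD^{\uparrow}$, take the moment just after the last leaf is executed.
  Its edge is pending and none of its proper ancestors has been executed.
  Each of the $(d-1)h$ subtrees hanging off its path to the root contains
  an executed leaf. So each has a pending edge, either inside it or joining
  it to the path. In $\cD^{\downarrow}$, the same argument applies just
  before the first leaf is executed.

  Let $q$ be a reachable state of a generator. Only countably many finite
  paths lead to $q$. Hence some output $v$ from $q$ completes the output of
  each of them to an interleaving of a run. The sequence $v$ shows which
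  nodes remain to be executed and which values are on the pending edges. So
  these data are determined by $q$. If $q$ has at least $\kappa$ pending
  edges, then visiting $q$ forces $\kappa$ specified edges to have
  specified values. This has probability at most $m^{-\kappa}$. Some such
  state is visited almost surely, so there are at least $m^\kappa$ of them.
  \qed
\end{proof}

Fixing $n$ and letting $m$ grow shows that the exponent in
Theorem~\ref{thm:ample} cannot be lowered at all. For $m=n$ the two DMCs
have polynomial size and require $B^{\Omega(\log n)}$ and
$U^{\Omega(\log n)}$ states. For comparison, the global Markov chain
of~\cite{dmc}, which executes all enabled actions at once, has at least
$m^n$ states on both.

\subsubsection*{The role of tags}

We return to the rendezvous network. On any graph it has at most $n^2+1$
views. Every state can be reached by internal actions alone, so the
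configurations with one occurrence form a complete prefix with at most
$n^2$ members. Its tags, however, trace out subtrees of the graph, and
there can be exponentially many of these.

\begin{theorem}
  \label{thm:hard}
  Computing the probability that a given agent of $\cR(G,x)$ halts is
  \#P-hard under polynomial-time Turing reductions.
\end{theorem}

\begin{proof}
  Put $w=x^2$. A \emph{heap} is a finite trace over the edges of $G$, in
  which disjoint edges commute. A heap with $\ell$ occurrences has weight
  $w^\ell$. Erasing internal events gives a weight-preserving bijection
  from the configurations that leave all agents idle to the heaps. Let
  $\gamma_G(i)$ be the total weight of the heaps all of whose maximal
  occurrences contain $i$, including the empty heap. Summing over the
  possible pasts of the halting event, we find that agent $i$ halts with
  probability $(1-x\deg(i))\,\gamma_G(i)$. In particular
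  $1\leq\gamma_G(i)<\infty$.

  A nonempty heap counted by $\gamma_G(i)$ has a unique maximal occurrence
  $\{i,j\}$. Cutting at the past of the previous occurrence containing $i$,
  if any, factors it uniquely as $H_1H_2\{i,j\}$, where $H_1$ is counted by
  $\gamma_G(i)$ and $H_2$ by $\gamma_{G-i}(j)$. Every such product arises.
  Hence
  \[
    \gamma_G(i)=1+\gamma_G(i)\,w\sum_{j\sim i}\gamma_{G-i}(j).
  \]
  Let $\mu_G=\sum_M(-w)^{|M|}$, where $M$ ranges over the matchings of $G$.
  Distinguishing whether $i$ is matched gives
  $\mu_G=\mu_{G-i}-w\sum_{j\sim i}\mu_{G-i-j}$. By induction on the number
  of vertices, $\mu_G>0$ and $\gamma_G(i)=\mu_{G-i}/\mu_G$. This is the
  classical identity for heaps of dimers~\cite{viennot}.

  Delete the vertices one at a time and multiply these ratios. Halting
  probabilities in induced subgraphs of $G$ then give $\mu_G$. Doing so for
  $x=1/n,1/(n+1),\ldots,1/(2n)$ and interpolating in $w$ gives the number
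  of perfect matchings of $G$. Computing this number is
  \#P-hard~\cite{valiant}. \qed
\end{proof}

Thus, unless \#P has quasi-polynomial algorithms, $U$ cannot be replaced in
Corollary~\ref{cor:mc} by the size of an ordinary complete prefix, or even
by the total number of views.

\subsubsection*{The role of determinacy}

Lemmas~\ref{lem:prefix} and~\ref{lem:paths} do not use the determinacy of
communication. It enters in Section~\ref{sec:mc}, where distinct steps for
an agent exclude each other and each has its weight as probability. This
cannot be relaxed even slightly.

\begin{proposition}
  Allow one local state of one agent to appear in several actions. Then
  computing the probability that this agent moves is \#P-hard. This holds
  even if $d=3$, the whole unfolding has linear size, and the probability
  is the same for all schedulers that continue while an action is enabled.
\end{proposition}

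\begin{proof}
  Let $G$ be a graph of maximum degree three with $\ell$ vertices, none of
  them isolated. Take one observer, and one agent for each pair of a vertex
  and an incident edge. At each vertex, one action tosses a fair coin that
  is stored by the agents of that vertex. For each edge, one action
  involves its two agents and the observer. It is enabled if both agents
  hold heads, and it halts all three.

  There are two prime configurations for each vertex and one for each edge.
  The observer fails to move exactly when the vertices showing heads form
  an independent set. So the probability of this is the number of
  independent sets divided by $2^\ell$. Counting independent sets in graphs
  of maximum degree three is \#P-hard~\cite{greenhill}. \qed
\end{proof}

\section{Conclusion}

For DMCs whose actions involve a bounded number of agents, we have shown
that local probabilities can be computed exactly in time quasi-polynomial
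in the size of the DMC and its tagged prefix. The scheduling rule behind
this result also gives an ample set reduction for DMCs that settle and
start with few enabled actions, with an exponent that is optimal for $n$ a
power of $d$. Both results use the fact that deterministic communication
tells us whom each blocked agent is waiting for.

The main open question is whether Corollary~\ref{cor:mc} holds with a
polynomial dependence on $U$ for fixed $k$. Theorem~\ref{thm:tight} does
not exclude this. It shows only that such an algorithm cannot proceed by
building a generator of the causal past of the observers.

Our bounds are useful when state explosion is caused by concurrency. If a
single view already holds independent data from many agents, $U$ is
exponential and statistical methods remain the natural choice. We have not
implemented the constructions. It would be of interest to measure the cost
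of tagging on existing unfolding benchmarks, and to compare the basin rule
with the selection heuristics of current tools.

\end{document}
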